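# The Earth-Mover's Distance Kernel Represents Generalized Multiple-Instance Concepts at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which bag-labeling functions can be represented with the earth-mover's distance (EMD) kernel. Doran, Latham and Ray proved that the maximum mean discrepancy (MMD) kernel separates every generalized multiple-instance (GMI) concept. They conjectured that the EMD kernel also represents these concepts, and asked whether it is universal. The usual theory does not apply, because the EMD kernel is in general not positive definite. We prove two universality results, each valid at every fixed bandwidth. First, over any compact metric space of instances, linear combinations of EMD kernels uniformly approximate every continuous function of bags of bounded size. Second, over Euclidean instance spaces, they approximate in probability every measurable function of arbitrary bag distributions on a compact set. The conjecture follows for finite and for sampled bags, and EMD classifiers approach the Bayes error. Uniform approximation on all distributions at a fixed bandwidth, without sampling, remains open.

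## 1 Introduction

An image made of segments, a document made of passages, and a molecule with many shapes can each be described as a "bag" of "instances." In generalized multiple-instance (GMI) learning, the label of a bag depends on which types of instances are present and which are absent [Weidmann *et al.*, 2003; Scott *et al.*, 2005]. For example, a photograph might count as a "quiet street" if it shows a road and a building but no vehicle.

Doran *et al.* [2016] model bags as distributions over instances. Their main theorem says that the MMD kernel can approximate a separating function for every GMI concept, and its proof rests on the universality of that kernel [Christmann and Steinwart, 2010]. In their experiments, however, the EMD kernel ranked slightly higher, and their theorem does not cover it. They leave its universality as an open question and conjecture that it can represent GMI concepts.

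Later work proves universality for substitutes of the EMD that come from Hilbert space embeddings, such as sliced and entropically regularized transport [Meunier *et al.*, 2022; Bachoc *et al.*, 2023]. Those proofs need positive definiteness, which the EMD kernel lacks in general [Naor and Schechtman, 2007; Gardner *et al.*, 2018]. What, then, can be represented with the EMD kernel itself?

We first show that it is universal on bags of bounded size, for every compact metric space and every bandwidth (Proposition 1). As a result, one linear combination of kernels labels every bag of a GMI concept correctly from a sample of its instances, with failure probability exponentially small in the sample size.

Next, we consider bags that are arbitrary distributions on a compact subset of $\mathbb R^n$. We show that every measurable function of such bags can be approximated in probability, under any distribution over bags (Proposition 2). Neither result is specific to GMI labels.

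Finally, we relate these results to prior work and identify the part of the universality question that they leave open.

## 2 The GMI Generative Model

Let $(\mathcal X,d)$ be a separable metric space of instances, and write $\mathscr P(\cdot)$ for the Borel probability measures with the weak topology. A bag is an element $B\in\mathscr P(\mathcal X)$, drawn from a distribution $D_{\mathcal B}$ over bags. Let $K$ be the support of the instance distribution $\int B\,\mathrm dD_{\mathcal B}(B)$. We recall the model of Doran *et al.* [2016].

**Definition 1** (GMI-GEN). *Fix $a$ attractive and $r$ repulsive types, which are disjoint closed sets $C_i\subseteq\mathcal X$ with thresholds $\pi_i>0$, and fix integers $\alpha,\rho$. A bag* hits *$C_i$ if $B(C_i)\ge\pi_i$ and* misses *it if $B(C_i)=0$. A pair $(D_{\mathcal B},F)$ belongs to* GMI-GEN *when:*

1. *$K$ is compact and $K\setminus\bigcup_iC_i$ is closed.*
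2. *Every bag in $\operatorname{supp}D_{\mathcal B}$ hits or misses every type.*
3. *$F(B)=+1$ if $B$ hits $\alpha$ or more attractive types and misses $\rho$ or more repulsive types, and $F(B)=-1$ otherwise.*

Every bag in $\operatorname{supp}D_{\mathcal B}$ lies in $\mathscr P(K)$. By Condition 1, the indicator of $C_i$ is continuous on $K$, so $B\mapsto B(C_i)$ is continuous on $\mathscr P(K)$. We extend $F$ to all of $\mathscr P(K)$ by reading "hits" as $B(C_i)>0$. By Condition 2, this changes no label in $\operatorname{supp}D_{\mathcal B}$.

A learner observes finitely many instances from each bag. We write
$$\mathscr P_m(K)=\Big\{\tfrac1m\textstyle\sum_{i=1}^m\delta_{x_i}:x_i\in K\Big\},\qquad \mathscr P_{\le m}(K)=\bigcup_{l\le m}\mathscr P_l(K),$$
and $\widehat B_l$ for the empirical measure of $l$ independent draws from $B$.

## 3 Learning GMI-GEN Concepts with the EMD Kernel

We begin by defining the hypothesis class. We then prove the two universality results and compare them with earlier ones.

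### 3.1 EMD Expansions for GMI Data

The EMD and its kernel are
$$W(P,Q)=\min_\tau\int d(x,y)\,\mathrm d\tau(x,y),\qquad k_\gamma(P,Q)=e^{-\gamma W(P,Q)},$$
where $\tau$ ranges over couplings of $P$ and $Q$, and $\gamma>0$. For compact $K$, the distance $W$ metrizes the compact space $\mathscr P(K)$.

An indefinite kernel has no reproducing kernel Hilbert space (RKHS), so we work with its span. For $Y\subseteq\mathcal X$, let $\mathcal E_\gamma(Y)$ be the space of *expansions*
$$g=\sum_{j=1}^Nc_j\,k_\gamma(\cdot,Q_j),$$
whose *prototypes* $Q_j$ are finitely supported probability measures on $Y$. For a continuous positive-definite kernel on a compact space, uniform density of the span is equivalent to uniform density of the RKHS. Since $|k_\gamma(P,Q)-k_\gamma(P,Q')|\le\gamma W(Q,Q')$, the weights of a prototype can always be rounded to rationals. Prototypes can therefore be ordinary finite bags.

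**Large $\gamma$.** If $\gamma$ may depend on the concept, a standard nearest-neighbor argument separates the classes. The positive and negative bags in $\operatorname{supp}D_{\mathcal B}$ form compact sets at some distance $\delta>0$. Cover them with $N$ balls of radius $\delta/3$ around prototypes, and give each prototype the label of the class its ball meets as its coefficient. Then $Fg\ge e^{-\gamma\delta/3}-Ne^{-2\gamma\delta/3}$, which is positive for $\gamma>3\delta^{-1}\ln N$. This ties $\gamma$ to a covering number of the space of bags. Universality, like the MMD theorem, concerns one kernel that serves for all concepts.

**Fixed $\gamma$.** At a fixed bandwidth, indefiniteness is a real obstacle. Take five instances $x_1,x_2,x_1',x_2',x_3'$, at distance $1$ between a primed and an unprimed point and at distance $2$ otherwise. This is the graph $K_{2,3}$, a known source of singular similarity matrices [Leinster, 2013]. If $e^{-\gamma}=1/\sqrt2$, every expansion whose prototypes are single instances satisfies
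$$\textstyle\sum_{j=1}^3g(\delta_{x_j'})=\sqrt2\,\sum_{i=1}^2g(\delta_{x_i}).$$
No such expansion separates the two groups of single-instance bags, although this is a standard multiple-instance concept. Hence prototypes other than the bags being labeled must be allowed.

### 3.2 Universality on Finite Bags

Do additional prototypes always remove the obstacle? For finite bags they do.

**Proposition 1.** *Let $K$ be a compact metric space, $\gamma>0$ and $m\ge1$. Then $\mathcal E_\gamma(K)$ is uniformly dense in $C(\mathscr P_{\le m}(K))$.*

Minimizing the EMD over the weights of a prototype removes the transport constraint and leaves a linear function of the bag. We will carry out this minimization inside the exponential, using only linear combinations and limits. Two facts from convex geometry are needed. The first is a form of the valuation property of the Euler characteristic (see Mussnig [2019]).

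**Lemma 1.** *Let $G$ be continuous and convex on a polytope $C$, and let an affine function $\ell$ take both signs on $C$. Put $C^\pm=C\cap\{\pm\ell\ge0\}$ and $C^0=C\cap\{\ell=0\}$. Then, for every function $\phi$,*
$$\phi(\min_CG)=\phi(\min_{C^+}G)+\phi(\min_{C^-}G)-\phi(\min_{C^0}G).$$

*Proof.* By symmetry, assume that a minimizer $w^+$ over $C$ lies in $C^+$. Let $w^-$ be a minimizer over $C^-$. The segment joining them meets $C^0$, and $G\le G(w^-)$ on this segment. Thus $\min_{C^0}G=\min_{C^-}G$, and the last two terms cancel. □

The second fact is the chamber structure of transportation problems [Klee and Witzgall, 1968]. Fix distinct $y_1,\dots,y_N\in K$. For $w$ in the probability simplex $\Delta\subset\mathbb R^N$, let $Q_w=\sum_jw_j\delta_{y_j}$. Define the *walls* to be the affine functions
$$\ell_{J,i}(w)=\sum_{j\in J}w_j-\frac im,\qquad J\subseteq\{1,\dots,N\},\quad i\in\{0,\dots,m\}.$$
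A wall *cuts* a polytope if it takes both strictly positive and strictly negative values there. The walls do not depend on the bag.

**Lemma 2.** *For each $P\in\mathscr P_m(K)$, the function $w\mapsto W(P,Q_w)$ is continuous and convex on $\Delta$. It is affine on every polytope $C\subseteq\Delta$ that no wall cuts.*

*Proof.* Continuity follows from the triangle inequality, and convexity from mixing couplings.

Let $w^0$ lie in the relative interior of $C$. Regard a coupling as a flow from $m$ instance nodes, each with supply $1/m$, to the nodes $y_j$. Choose an optimal flow for $w^0$ that is a vertex of the polytope of flows. Its positive edges form a forest, since a cycle would allow a perturbation in both directions.

A component of the forest with $i$ instance nodes and prototype nodes $J$ satisfies $\ell_{J,i}(w^0)=0$. This wall does not change sign on $C$ and vanishes at a relative interior point, so it vanishes throughout $C$. Every component is therefore balanced for every $w\in C$, and the forest carries a unique real-valued flow $\tau(w)$ with the required marginals.

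The flow on an edge is the net demand of the subtree on its prototype side, which is again a wall. It is positive at $w^0$, hence nonnegative on $C$. So $\tau(w)$ is a coupling. Its cost $A(w)$ is affine, and $W(P,Q_w)-A(w)\le0$ on $C$ with equality at $w^0$. A convex function that attains its maximum at a relative interior point is constant. □

*Proof of Proposition 1.* The set $\mathscr P_{\le m}(K)$ is closed in $\mathscr P_{m!}(K)$. By Tietze's extension theorem, it suffices to prove density in $C(\mathscr P_m(K))$ for every $m$. Let $V$ be the closure of $\mathcal E_\gamma(K)$ in that space.

We use the following observation twice. For $\omega,\xi_1,\dots,\xi_s\in C(\mathscr P_m(K))$ and any continuous $\Phi:\mathbb R^s\to\mathbb R$,
$$\omega\,e^{\sum_it_i\xi_i}\in V\text{ for all }t\text{ near }0\quad\Longrightarrow\quad\omega\,\Phi(\xi_1,\dots,\xi_s)\in V.\tag{1}$$
Indeed, difference quotients in $t$ converge uniformly, so $V$ contains $\omega$ times every monomial in the $\xi_i$. The Weierstrass theorem then gives (1).

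Fix $y_1,\dots,y_N$ and $\lambda\in\mathbb R^N$. For each nonempty polytope $C\subseteq\Delta$, define
$$G_P(w)=W(P,Q_w)+\langle\lambda,w\rangle,\qquad Z_C(P)=\exp\big(-\gamma\min_CG_P\big).$$
For fixed $w$, the function $P\mapsto e^{-\gamma G_P(w)}$ is a multiple of $k_\gamma(\cdot,Q_w)$. We show that $Z_C\in V$, by induction on the number of walls that cut $C$.

Suppose that no wall cuts $C$. Let $v_1,\dots,v_s$ be its vertices and $\bar v$ their average. Put $\omega(P)=e^{-\gamma G_P(\bar v)}$ and $\xi_i(P)=-\gamma\,(G_P(v_i)-G_P(\bar v))$. For small $t$, the point $w=\bar v+\sum_it_i(v_i-\bar v)$ lies in $C$. By Lemma 2,
$$e^{-\gamma G_P(w)}=\omega\,e^{\sum_it_i\xi_i},\qquad Z_C=\omega\,e^{\max_i\xi_i}.$$
Hence $Z_C\in V$ by (1).

If some wall cuts $C$, Lemma 1 gives $Z_C=Z_{C^+}+Z_{C^-}-Z_{C^0}$ for all $P$ simultaneously. Each of the three polytopes is cut by fewer walls, which completes the induction.

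Now take $C=\Delta$. When $w$ is unconstrained, each instance goes to its cheapest destination, so
$$Z_\Delta(P)=\exp\Big(-\gamma\int\min_j\{d(x,y_j)+\lambda_j\}\,\mathrm dP(x)\Big)\in V.$$
Given a $1$-Lipschitz function $u$, let the $y_j$ form an $\eta$-net of $K$ and set $\lambda_j=u(y_j)$. The integrand then lies between $u$ and $u+2\eta$. Letting $\eta\to0$ shows that $\exp(-\gamma\int u\,\mathrm dP)\in V$.

Finally, for Lipschitz functions $u_1,\dots,u_s$, the sum $\sum_it_iu_i$ is $1$-Lipschitz when $t$ is small. By (1), $V$ contains every polynomial in the integrals $\int u_i\,\mathrm dP$. These polynomials form an algebra that contains the constants and separates probability measures. The Stone–Weierstrass theorem finishes the proof. □

The EMD counterpart of the theorem of Doran *et al.* follows. It also accounts for sampling within bags, which their theorem does not.

**Corollary 1.** *Let $(D_{\mathcal B},F)$ belong to* GMI-GEN *and let $\pi=\min_i\pi_i$. For all $\gamma,\epsilon>0$ and $m\ge1$, there is a $g\in\mathcal E_\gamma(K)$ with $|g-F|\le\epsilon$ on $\mathscr P_{\le m}(K)$. For every $B\in\operatorname{supp}D_{\mathcal B}$ and $l\le m$, this $g$ satisfies*
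$$\Pr\big(|g(\widehat B_l)-F(B)|>\epsilon\big)\le(a+r)e^{-\pi l}.$$

*Proof.* On $\mathscr P_{\le m}(K)$, each map $B\mapsto B(C_i)$ is continuous and takes finitely many values. So $F$ is continuous there, and Proposition 1 provides $g$. Almost surely, a sample contains no instance of a type that $B$ misses. It omits a given type that $B$ hits with probability at most $(1-\pi)^l$. If it omits none of these, then $F(\widehat B_l)=F(B)$. □

For sampled bags, universality holds uniformly over all underlying distributions.

**Corollary 2.** *Let $K$ be a compact metric space, $f\in C(\mathscr P(K))$ and $\gamma,\epsilon>0$. For every sufficiently large $m$, there is a $g\in\mathcal E_\gamma(K)$ with*
$$\sup_{B\in\mathscr P(K)}\mathrm E\,|g(\widehat B_m)-f(B)|\le\epsilon.$$

*Proof.* Partition $K$ into $N$ Borel sets of diameter at most $\eta$. Matching as much mass as possible within each set gives $\mathrm E\,W(B,\widehat B_m)\le\eta+\operatorname{diam}(K)\sqrt{N/m}$ for every $B$. Since $f$ is bounded and uniformly continuous, $\sup_B\mathrm E\,|f(\widehat B_m)-f(B)|\le\epsilon/2$ for large $m$. Apply Proposition 1 with accuracy $\epsilon/2$. □

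### 3.3 Universality in Probability on Arbitrary Bags

We now let the kernel act on the bag distributions themselves. These may have densities, atoms of any weight, or singular parts, so Lemma 2 no longer applies.

**Proposition 2.** *Let $\mathcal X=\mathbb R^n$, $n\ge2$, carry a norm that is strictly convex and continuously differentiable away from $0$, such as the Euclidean norm. Let $K$ be compact, and let $Y$ be any open set not contained in the convex hull of $K$. For every $\gamma>0$, every Borel probability measure $D$ on $\mathscr P(K)$, every Borel $f:\mathscr P(K)\to\mathbb R$ and every $\epsilon>0$, there is a $g\in\mathcal E_\gamma(Y)$ with*
$$D\big(|g-f|>\epsilon\big)<\epsilon.$$

We first fix notation. Shrink $Y$ to a small open ball that a hyperplane strictly separates from $K$. Choose linear coordinates in which the last coordinate $z_n$ of $z=x-y$ is positive and bounded away from $0$ for $x\in K$, $y\in Y$.

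In this subsection, $V$ is the closure of $\mathcal E_\gamma(Y)$ for convergence in $D$-probability. It is a linear space, closed under almost sure limits of sequences. Put $\omega_y(P)=k_\gamma(P,\delta_y)$.

Let $\nu(z)$ be the gradient of the norm at $z$. If $\nu(z)=\nu(z')$, then $\|z+z'\|\ge\langle\nu(z),z+z'\rangle=\|z\|+\|z'\|$. By strict convexity, $z'$ is then a positive multiple of $z$.

The first lemma extracts products of moments from prototypes that lie on a short segment.

**Lemma 3.** *For every $y\in Y$ and $v\in\mathbb R^n$, the space $V$ contains $\omega_y$ times any polynomial in the moments $\int\langle\nu(x-y),v\rangle^b\,\mathrm dP(x)$, $b\ge1$.*

*Proof.* Write $u(x)=\langle\nu(x-y),v\rangle$.

*Step 1: generic choices.* The functions in the statement are continuous in $(y,v)$ for each $P$, so it suffices to treat almost every $(y,v)$. For $x\ne x'$, we have $\nu(x-y)\ne\nu(x'-y)$ unless $y$ is on the line through $x$ and $x'$. Since $n\ge2$, it follows that $u(x)\ne u(x')$ for almost every $(y,v)$.

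Apply Fubini's theorem with the measure $\int P\otimes P\,\mathrm dD(P)$. For almost every $(y,v)$, we find that $D$-almost every $P$ satisfies $(P\otimes P)\{x\ne x',\,u(x)=u(x')\}=0$. For such $P$, any mass on a level set of $u$ is carried by a single point. Fix one such $(y,v)$ with $v\neq0$.

Let $q_P(t)=\inf\{c:P(u\le c)\ge t\}$ for $0<t<1$. This function is jointly Borel in $(P,t)$ and nondecreasing in $t$. Call $t$ *ordinary* for $P$ if $q_P$ is continuous at $t$, and either is constant near $t$ or takes the value $q_P(t)$ nowhere else. This is a Borel condition, since it can be tested at the points $t\pm1/i$. For each $P$ it fails at only countably many $t$. Hence there is a set $\mathcal T\subseteq(0,1)$ of full measure, each point of which is ordinary for $D$-almost every $P$.

Fix $t_1<\dots<t_N$ in $\mathcal T$. We will show that
$$\omega_y\prod_{j=1}^Nq_P(t_j)\in V.\tag{2}$$

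*Step 2: the prototypes.* For small $\varepsilon,h>0$, let $y_j=y+j\varepsilon v$ for $0\le j\le N$. For $s$ in the box $\prod_j[t_j,t_j+h]$, set $s_0=0$, $s_{N+1}=1$ and
$$Q_s=\sum_{j=0}^N(s_{j+1}-s_j)\delta_{y_j},\qquad u_j(x)=\frac{\|x-y_{j-1}\|-\|x-y_j\|}{\varepsilon}.$$
The number $\eta=\max_j\sup_K|u_j-u|$ tends to $0$ with $\varepsilon$.

Describe a coupling by the probabilities $p_j(x)$ that $x$ is sent to an index at least $j$. Then
$$k_\gamma(P,Q_s)=\omega_y(P)\,e^{\gamma\varepsilon T(s)},\qquad T(s)=\max\sum_{j=1}^N\int u_jp_j\,\mathrm dP,$$
where the maximum is subject to $1\ge p_1\ge\dots\ge p_N\ge0$ and $\int p_j\,\mathrm dP=1-s_j$. If every $u_j$ were replaced by $u$, it would be optimal for $p_j$ to select the mass $1-s_j$ on which $u$ is largest. Therefore
$$\Big|T(s)-\sum_j\int_{s_j}^1q_P(t)\,\mathrm dt\Big|\le N\eta.\tag{3}$$

*Step 3: exact additivity.* Fix a $P$ that has the level-set property of Step 1 and for which every $t_j$ is ordinary. We claim that, once $\varepsilon$ and $h$ are below a threshold depending on $P$, the function $T$ is exactly a sum $\sum_jT_j(s_j)$ on the box.

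Group the indices into blocks of consecutive $j$ with a common value $c=q_P(t_j)$. Choose $\kappa>0$ less than half of every gap between these values. Dropping the constraints $p_j\ge p_{j+1}$ between different blocks splits the maximization into one problem per block. For each block we will find a maximizer with
$$p_j=0\text{ on }\{u<c-\kappa\},\qquad p_j=1\text{ on }\{u>c+\kappa\}.\tag{4}$$
Such maximizers satisfy the dropped constraints, so $T$ is the sum of the block optima.

If a block consists of one index $j$, its optimum depends only on $s_j$. A maximizer selects the largest values of $u_j$, with a cutoff within $\eta$ of $q_P(s_j)$. Continuity of $q_P$ at $t_j$ gives (4) for small $\eta$ and $h$.

Suppose that a block $I$ has several indices. As its $t_j$ are ordinary, $P(u<c)<t_j<P(u\le c)$ for $j\in I$. The mass of $\{u=c\}$ is carried by one atom $x^*$. With $\tilde u_j=u_j-u_j(x^*)$, the objective of the block is
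$$\sum_{j\in I}(1-s_j)\,u_j(x^*)+\int\sum_{j\in I}\tilde u_jp_j\,\mathrm dP.$$
A nonincreasing vector in $[0,1]^I$ is a convex combination of indicators of initial segments of $I$, including the empty segment. So the integrand is at most $M(x)$, the largest sum of the $\tilde u_j(x)$ over an initial segment.

For $x\ne x^*$, let $(p_j(x))_{j\in I}$ indicate the shortest segment attaining $M(x)$. This vector is all ones where $u>c+2\eta$ and all zeros where $u<c-2\eta$. Hence (4) holds for small $\eta$, and $\int_{x\ne x^*}p_j\,\mathrm dP\to P(u>c)$ as $\eta\to0$. At $x^*$ both the integrand and $M$ vanish. We meet the marginal constraints by setting
$$p_j(x^*)=\frac{1-s_j-\int_{x\ne x^*}p_j\,\mathrm dP}{P(\{x^*\})}.$$
As $\varepsilon,h\to0$, these numbers tend to $(P(u\le c)-t_j)/P(u=c)$, uniformly over the box. The limits lie in $(0,1)$ and strictly decrease in $j$. Our choice is therefore feasible for small $\varepsilon,h$, and it attains the upper bound. The block optimum is $\sum_{j\in I}(1-s_j)u_j(x^*)+\int M\,\mathrm dP$, which is affine in $s$. This proves the claim.

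*Step 4: products.* Let $h\to0$ along a sequence, and let $\varepsilon\to0$ so quickly that $\eta/h\to0$. This choice does not depend on $P$. With $t=(t_1,\dots,t_N)$, consider the expansions
$$g_h=(-\gamma\varepsilon h)^{-N}\sum_{\sigma\in\{0,1\}^N}(-1)^{N-|\sigma|}\,k_\gamma(\cdot,Q_{t+h\sigma}).$$
For almost every $P$, Step 3 shows that eventually
$$g_h(P)=\omega_y(P)\,e^{\gamma\varepsilon T(t)}\prod_{j=1}^N\frac{e^{\gamma\varepsilon[T(t+h\mathbf e_j)-T(t)]}-1}{-\gamma\varepsilon h},$$
where $\mathbf e_j$ is the $j$th unit vector. By (3), the difference in brackets is $-h\,q_P(t_j)+o(h)$. Taking the limit proves (2).

The set $\mathcal T$ is dense, and $q_P$ is almost surely continuous at each of its points. So (2) extends by limits to products with repeated $t_j$. Thus $V$ contains $\omega_y$ times every polynomial in the $q_P(t)$, $t\in\mathcal T$. Finally, $\int u^b\,\mathrm dP=\int_0^1q_P(t)^b\,\mathrm dt$. Because $q_P$ is bounded and monotone, Riemann sums with nodes in $\mathcal T$ converge to this integral for every $P$. □

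These moments describe only the directions in which instances are seen from $y$. To recover distances we differentiate in $y$. The next lemma shows that, for convergence in probability, derivatives of features can be multiplied as freely as the features themselves.

**Lemma 4.** *Let $\theta$ range over an open subset of a Euclidean space. Let $\omega(\theta,P)$ and $\xi_i(\theta,P)$ be Borel in $P$, with $\omega$ of class $C^1$ and each $\xi_i$ of class $C^\infty$ in $\theta$. Suppose that, for every $\theta$, $V$ contains $\omega$ times every polynomial in the $\xi_i$. Then the same holds for polynomials in the $\xi_i$ and all their partial derivatives in $\theta$.*

*Proof.* It suffices to adjoin one first derivative $\zeta=\partial\xi_1$ to the family, since this can be repeated. We show by induction on $b$ that $H=\omega\,p(\xi)\,\zeta^b\in V$ for all polynomials $p$ and all $\theta$. The case $b=0$ is the hypothesis.

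Assume the statement for $b$. By the Weierstrass theorem, $H\,S(\xi_1)\in V$ for every $S\in C^1(\mathbb R)$ and every $\theta$. Difference quotients in $\theta$ converge pointwise, so
$$(\partial H)\,S(\xi_1)+H\zeta\,S'(\xi_1)\in V.\tag{5}$$
Fix $\theta$ and $\delta\in(0,1)$. Take a $1$-periodic $C^1$ function $\psi$ with $\psi'=1$ on $[0,1-\delta]$, and set $S(t)=\psi(Lt+c_L)/L$. Averaging over shifts shows that $c_L\in[0,1]$ can be chosen with $D(S'(\xi_1)\ne1)\le\delta$. The first term of (5) tends to $0$ pointwise as $L\to\infty$. For large $L$, the function (5) is therefore within $\delta$ of $H\zeta$ outside a set of probability $2\delta$. As $\delta$ is arbitrary, $H\zeta\in V$. □

*Proof of Proposition 2.* Fix $y$, and apply Lemma 4 to the moments of Lemma 3 with $\theta=v$. The derivatives of order $b$ of the $b$th moment are nonzero multiples of the integrals of the degree-$b$ monomials in $\nu(x-y)$. By uniform approximation, $V$ contains $\omega_y$ times every polynomial in integrals of continuous functions of $\nu(x-y)$.

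Write $z=x-y$. The ratios $z_i/z_n$ are continuous on $K$ and are determined by $\nu(z)$. Since $K$ is compact, they are continuous functions of $\nu(z)$. The hypothesis of Lemma 4 therefore holds with $\theta=y\in Y$, the weight $\omega_y$, and the smooth features
$$\xi_\beta(y,P)=\int\prod_{i<n}(z_i/z_n)^{\beta_i}\,\mathrm dP(x),\qquad\beta\in\mathbb Z_{\ge0}^{n-1}.$$
Differentiating $\xi_{\beta+b\mathbf e_1}$ a total of $b$ times in the first coordinate of $y$ gives a nonzero multiple of
$$\int z_n^{-b}\prod_{i<n}(z_i/z_n)^{\beta_i}\,\mathrm dP(x).\tag{6}$$
So $V$ contains $\omega_y$ times every polynomial in the integrals (6).

For fixed $y$, the map $x\mapsto(z_1/z_n,\dots,z_{n-1}/z_n,1/z_n)$ is continuous and injective on $K$. The integrals (6) are all the moments of the image of $P$ under this map, so they determine $P$. By Stone–Weierstrass, polynomials in them are dense in $C(\mathscr P(K))$. Since $\omega_y$ is continuous and positive, $V$ contains $C(\mathscr P(K))$. By Lusin's theorem, it contains every Borel function. □

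**Corollary 3.** *In the setting of Proposition 2, fix any joint distribution of a bag in $\mathscr P(K)$ and a label in $\{-1,+1\}$. The infimum of the error of $\operatorname{sign}g$ over $g\in\mathcal E_\gamma(Y)$ equals the Bayes error. In particular, it is zero for GMI concepts, even if the types are only Borel sets and any positive mass counts as a hit.*

*Proof.* Apply Proposition 2 to a Bayes classifier $f$, with $\epsilon<1$. Then $\operatorname{sign}g=f$ outside a set of probability $\epsilon$. □

### 3.4 Relationship of Prior Work to the EMD Kernel

**MMD.** Christmann and Steinwart [2010] obtain universal kernels from continuous injections into Hilbert space, and Doran *et al.* [2016] apply this to GMI concepts. Fiedler [2026] proves consistency and learning rates for classifying sampled bags with such embeddings. Propositions 1 and 2 require neither an embedding nor positive definiteness.

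**Transport-Based Substitutes.** Sliced Wasserstein kernels [Meunier *et al.*, 2022] and kernels on Sinkhorn potentials [Bachoc *et al.*, 2023] are universal on $\mathscr P(K)$ for compact $K\subset\mathbb R^n$. On the line, the sliced distance is the EMD, so the former result covers the case $n=1$ omitted from Proposition 2. In higher dimensions these are different kernels. We know of no earlier density theorem for the EMD kernel at a fixed bandwidth in the indefinite case.

**Other Uses of the Exact Distance.** Gardner *et al.* [2018] give conditions under which the EMD yields definite kernels. De Plaen *et al.* [2020] approximate an indefinite Wasserstein kernel by a definite one, and Noack *et al.* [2026] apply a standard kernel to vectors of landmark distances. Our results need no such modification. Ponnoprat [2020] shows that the Wasserstein nearest-neighbor rule is not universally consistent, even for distributions on an interval.

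**Sources of the Techniques.** Lemmas 1 and 2 are classical in substance, and their use with exponentials was suggested by the polytope algebra [McMullen, 1989]. Producing polynomials by differentiation, as in (1), is standard for neural networks [Leshno *et al.*, 1993]. That a two-point prototype reveals a quantile is also known; Lemma 3 shows how to obtain products of quantiles. The oscillating function in Lemma 4 is the device behind Lusin-type theorems for gradients [Alberti, 1991]. The link between density in probability and the Bayes risk is studied by Steinwart *et al.* [2006].

## 4 Conclusion

We have extended the GMI representation theorem of Doran *et al.* from the MMD kernel to the EMD kernel. At every fixed bandwidth, EMD expansions are universal for bags of bounded size and for sampled bags over any compact metric space. Over Euclidean spaces, they are universal in probability for arbitrary bag distributions on a compact set.

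Two questions remain. We have not proved that $\mathcal E_\gamma(K)$ is uniformly dense on all of $\mathscr P(K)$, which is the strongest reading of the original question. Proposition 2 permits a small exceptional set and uses prototypes outside $K$. Our proofs also give no useful bound on the number of prototypes or the size of the coefficients, and such bounds would be needed to derive learning rates.
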